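# Assessing Continually Updated Systems from Operational Testing: Safety Claims That Survive Unlimited Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

**Context**: Evidence of high reliability takes years to collect, and software keeps changing in the meantime. Any update may be a regression, and the latest version may have no operating history of its own.

**Objective**: We determine what the failure record of earlier versions can establish about the latest one, with no limit on the number of updates.

**Method**: In place of a reliability growth model, we use partial prior knowledge: on some stated scale, an update is not *expected* to increase the failure probability. We then study the worst case over all evolutions consistent with this knowledge.

**Results**: Every test for an unchanging system, provided it never rewards failures, has an explicit guarantee for an evolving one. If updates are no worse on average, the probability of accepting a version whose failure probability exceeds $p$ is at most the average of the test's operating characteristic over $[0,p]$. This is at most three times the worst-case risk from a single untested update. The bound extends to arbitrary one-sided beliefs about individual updates, with a converse. We also obtain exact worst cases for Bayesian claims after failure-free operation, and for claims maintained throughout a system's life.

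**Conclusion**: Safety evidence can be accumulated across versions without assuming that every update is an improvement. A standard claim for an unchanging autonomous vehicle needs 275 million fatality-free miles. With unlimited updates that are no worse on average, about 675 million are necessary and sufficient.

## 1. Introduction

Demonstrating very high reliability by operational testing is notoriously expensive [2, 3]. For Autonomous Vehicles (AVs), the RAND study [4] found that 275 million fatality-free miles are needed to claim parity with human drivers at 95% confidence. That calculation concerns an unchanging vehicle. In practice, the software that drives the last mile will differ from the software that drove the first, and from the software eventually released.

Zhao, Salako, Strigini, Robu and Flynn [1] identified this difficulty. They extended Conservative Bayesian Inference (CBI) to two versions, and warned against relying on a growth trend over many versions, because the latest change may break the trend. As a possible remedy they suggested arguing that *every* update improves the system, while doubting that this could be done. The available methods leave three gaps.

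*a) Regressions occur.* Classical conservative bounds for reliability growth [5, 6] allow many versions, but assume that none is worse than its predecessor.

*b) Updates are numerous.* CBI results that admit doubt about improvement mostly concern one change [1, 8, 9, 10]. For continual learning, Muhammad and Salako [7] recently showed that strong confidence in the learning process can be compatible with a worst-case probability of 1 of failing on the next demand, even after failure-free operation.

*c) More evidence can weaken a claim.* In [1], any doubt about improvement makes the testing required of the new version grow without bound as the old version's fatality-free mileage grows.

We address these gaps by constraining the conditional expected effect of each update. Our contributions are as follows.

*1)* We bound the risk of any monotone acceptance rule under unlimited, adaptively chosen updates, using only its behaviour on unchanging systems. The rule may be sequential, tolerate failures, or discard old data. On concave scales, the bound is within a factor of 3 of the true worst case for every such rule (Theorem 1, our main result).

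*2)* We show that arbitrary one-sided knowledge about individual updates reduces to a constraint of this form. One function then determines which systems can be accepted (Theorem 2).

*3)* We solve the CBI problem for failure-free evidence and any number of updates (Theorem 3).

*4)* We find the exact worst-case probability that a running claim, revised as miles and failures accumulate, is ever wrong (Theorem 4).

Section 2 gives the model and Sections 3–5 the results. Section 6 examines some tempting weakenings of the hypotheses. Sections 7 and 8 discuss related work and conclusions. The proofs are in the appendices.

## 2. Operational testing & evolving failure processes

Let $X_t\in[0,1]$ be the unknown probability of failure per mile (*pfm*) of the version that drives mile $t$. Let $Y_t=1$ if that mile has a failure, and $Y_t=0$ otherwise. The sequence $(Y_t)$ is the *record*. Demands may replace miles throughout, and a change of environment counts as an update.

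Let $(\mathcal G_t)_{t\ge0}$ be a filtration such that $Y_t$ is $\mathcal G_t$-measurable and

$$Pr(Y_t=1\mid \mathcal G_{t-1},X_t)=X_t. \tag{1}$$

It may contain just the record, or everything the developer knows. We say there is *full conditioning* if $X_t$ is $\mathcal G_{t-1}$-measurable. Beliefs must then hold whatever the true current *pfm* is, although the assessor need not observe it. An *evolution* is any such model. We make no Markov or independence assumption.

Fix a required bound $p\in(0,1)$. Our simplest form of prior knowledge is that updates are **no worse on average** (NWA):

$$\mathbb E[X_{t+1}-X_t\mid \mathcal G_{t-1},Y_t]\le0\qquad(t\ge1). \tag{2}$$

This holds if the developer installs an update only when its expected *pfm*, given everything known, is no higher than that of the version it replaces. Individual updates may still be arbitrarily harmful. Both their timing and their content may depend on past failures.

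An assessor may believe more or less than (2). Define a *scale* to be a nondecreasing function $g:[0,1]\to[0,\infty)$ with $g(0)=0$ and right limit $g(p+)=1$. An evolution is **$g$-controlled with allowance $D$** if

$$\mathbb E[g(X_{t+1})-g(X_t)\mid \mathcal G_{t-1},Y_t]\le d_t,\qquad \sum_{t\ge1}d_t\le D. \tag{3}$$

Here $D$ is a constant, and each $d_t\ge0$ is determined by $\mathcal G_{t-1}$ and $Y_t$. If $g$ is not concave, we also require full conditioning. Unless stated otherwise, $D=0$. Some interpretations are:

- $g(x)=x/p$ gives NWA.
- $g(x)=\min(x/p,1)$ spares the assessor from judging how far beyond $p$ a regression might go.
- $g(x)=(x/p)^\kappa$ covers updates that multiply the *pfm* by a factor whose conditional $\kappa$-th moment is at most 1.
- $g(x)=\mathbf 1_{x>p}$ covers certain improvement.
- $D>0$ allows for updates that may be worse even on average.

An *acceptance rule* is a stopping time $\tau\ge1$ of the record, with $\tau=\infty$ meaning that the system is never accepted. The rule is **monotone** if deleting failures from an accepted record always leaves a record that is accepted at some time. Its *operating characteristic* is

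$$\beta(x)=Pr(\tau<\infty)\quad\text{when the }Y_t\text{ are independent Bernoulli}(x).$$

Release may take place at any $(\mathcal G_t)$-stopping time $\sigma\ge\tau$. The **risk** is

$$Pr(\sigma<\infty,\ X_{\sigma+1}>p).$$

The released version need not have driven at all. With full conditioning, $\sigma$ may be the first $t\ge\tau$ with $X_{t+1}>p$, so a bound on the risk covers all later versions simultaneously. As with classical confidence, the risk is the probability of making a false claim. Posterior probabilities are treated in Section 4.

## 3. Transferring tests to evolving systems

### 3.1. The area bound

For a given rule and scale, let $R$ be the supremum of the risk over all $g$-controlled evolutions and release times. Put

$$\gamma(u)=\inf\{x\in[0,1]:g(x)\ge u\},$$

$$A=\int_0^1\beta(\gamma(u))\,\mathrm du,\qquad R_1=\sup_{0\le x\le1}\min(g(x),1)\,\beta(x). \tag{4}$$

The quantity $R_1$ is the worst-case risk for a system that stays unchanged during the test and receives a single update just before release.

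**Theorem 1.** *For every monotone acceptance rule and every scale $g$:*

*(a) Every $g$-controlled evolution with allowance $D$ has risk at most $A+D$.*

*(b) $R_1\le R\le A\le R_1\bigl(1+\ln(1/R_1)\bigr)$, where the last expression is read as 0 if $R_1=0$. If $g$ is concave, then $A\le3R_1$.*

*(c) For the rule that accepts exactly when the first $n$ miles are failure-free, $R=R_1$.*

*In particular, under NWA,*

$$R_1\ \le\ R\ \le\ \frac1p\int_0^p\beta(x)\,\mathrm dx\ \le\ 3R_1. \tag{5}$$

The proof is in Appendix A. For an unchanging system, the assessor reads the curve $\beta$ at the single point $p$. For an NWA system, the assessor averages the same curve over $[0,p]$. The number and timing of the updates do not enter the calculation.

Updates during the test can matter: Appendix A shows that the constant 3 cannot be replaced by anything below $1+e^{-1/e}\approx1.69$, even in the comparison between $R$ and $R_1$.

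### 3.2. Other forms of knowledge about updates

Suppose the assessor instead specifies, for each $x$, a set $\mathcal K(x)$ of distributions on $[0,1]$. When a version with *pfm* $x$ is updated, the distribution of the new *pfm*, given the entire past, must lie in $\mathcal K(x)$. The sets may be defined by quantiles, moments or any other constraints.

We require only that the knowledge be *one-sided*: $\mathcal K(x)$ contains the point mass at each $z\le x$, so improvement is never ruled out. Any finite, adaptively chosen number of updates may occur between successive miles.

Define the **relapse function** $g_{\mathcal K}(x)$ as the supremum, over permitted update strategies of bounded length starting at $x$, of the probability of ending above $p$. This is the value of a gambling problem in the sense of Dubins and Savage [11].

**Theorem 2.** *Let $R$ be the worst-case risk over evolutions permitted by $\mathcal K$, and compute (4) with $g=g_{\mathcal K}$. Then parts (b) and (c) of Theorem 1 hold for monotone rules. Moreover, for $0<\alpha<1$ and $0\le x<1$:*

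*(i) Every rule with $R\le\alpha$, monotone or not, satisfies $g_{\mathcal K}(x)\beta(x)\le\alpha$.*

*(ii) If $g_{\mathcal K}(x+)<\alpha$, there are fixed-length tests with $R\le\alpha$ and $\beta(x)$ arbitrarily close to 1.*

The proof is in Appendix B. A system operating steadily at *pfm* $x$ can therefore be accepted with near certainty if its relapse probability is below $\alpha$, and cannot if it is above $\alpha$. The only qualification concerns jumps of $g_{\mathcal K}$.

### 3.3. Numerical examples

As in [1, 4], we take $p=1.09\times10^{-8}$ and a tolerated risk $\alpha=0.05$.

**Q1: How many fatality-free miles support a claim about the next version?**

Theorem 1(c) gives the exact answer on every scale. Under NWA, for $n+1\ge1/p$,

$$R=\max_{x\le p}\frac xp(1-x)^n=\frac{n^n}{p(n+1)^{n+1}}\approx\frac1{epn}.$$

Table 1 compares several scales.

| Scale | Example of permitted updates | Miles (millions) |
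|---|---|---|
| $\mathbf 1_{x>p}$ | No change, or certain improvement | 275 |
| $(x/p)^3$ | *pfm* doubles with probability 1/10, otherwise halves | 275 |
| $(x/p)^2$ | *pfm* doubles with probability 1/5, otherwise halves | 302 |
| $x/p$ | *pfm* doubles with probability 1/3, otherwise halves | 675 |
| $\sqrt{x/p}$ | *pfm* quadruples with probability 1/3, otherwise is quartered | 6,750 |

*Table 1: Fatality-free miles necessary and sufficient for risk 0.05 on each scale, with unlimited updates (rounded).*

In the second row, one update in ten is a regression, yet the RAND test retains its original guarantee.

**Q2: What if up to $k$ failures are tolerated in $n$ miles?**

Each binomial probability $\binom njx^j(1-x)^{n-j}$ has integral $1/(n+1)$ over $[0,1]$. Under NWA, therefore,

$$R\le\frac{k+1}{(n+1)p}. \tag{6}$$

If $n\to\infty$ and $k/n\to z\in(0,p)$, then $\beta(x)\to1$ for all $x<z$. Hence $R_1$ and the bound (6) both tend to $z/p$, and the area bound is asymptotically exact.

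The margin is large: a steadily operating system must be about 20 times better than $p$ for its untested successor to be accepted with near certainty. Some testing of the final version reduces this cost. If it must also drive $n_B$ failure-free miles unchanged, the risk bound is multiplied by $(1-p)^{n_B}$.

**Q3: Can a developer keep fixing and retesting after a poor early record?**

Consider accepting as soon as $w_i$ consecutive failure-free miles follow the $i$-th failure, with $i=0$ denoting the start. Retesting rules for unchanging systems were studied in [12]. Take

$$w_i=\bigl\lceil w\,(1+\ln(1+i))\bigr\rceil,\qquad w=\frac2{\alpha p}.$$

This rule is monotone, because deleting failures lengthens runs and lowers their indices. A union bound gives $\beta(x)\le\sum_{j\ge1}(ej)^{-xw}$. Using this for $xw>3/2$, and $\beta\le1$ elsewhere, we obtain under NWA

$$R\le\frac1{pw}\left(\frac32+\sum_{j\ge1}\frac{(ej)^{-3/2}}{1+\ln j}\right)<\frac2{pw}=\alpha.$$

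Unlimited attempts are thus permissible, and the required run grows only logarithmically with the number of past failures.

The coefficient is optimal to within about a factor of 2. Suppose $w_i\le c\ln i$ for large $i$, where $c<-1/\ln(1-\alpha p)\approx1/(\alpha p)$. For some $x\in(\alpha p,p)$, the series $\sum_i(1-x)^{w_i}$ diverges. Then $\beta(x)=1$ by the Borel–Cantelli lemma, and $R\ge x/p>\alpha$.

## 4. CBI for unlimited updates

As in [1], suppose that design and verification evidence gives confidence $\theta$ that the initial version meets an engineering goal $\epsilon<p$. Formally, there is an event $H\in\mathcal G_0$ with

$$Pr(H)=\theta,\qquad X_1\le\epsilon\ \text{ on }H. \tag{7}$$

We assume NWA. Since $H\in\mathcal G_0$, this belief applies whether or not the design argument is correct.

Let $S_n$ be the event that the first $n$ miles are failure-free. For a bounded Borel function $F$ on $[0,1]$, define

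$$\widehat F(x)=\sup\{\mathbb E F(Z):0\le Z\le1,\ \mathbb EZ\le x\}.$$

**Theorem 3.** *For $n\ge1$, the supremum of $\mathbb E[F(X_{n+1})\mathbf 1_{S_n}]$ over evolutions satisfying (2) and (7) is*

$$\theta\sup_{0\le x\le\epsilon}(1-x)^n\widehat F(x)+(1-\theta)\sup_{0\le x\le1}(1-x)^n\widehat F(x). \tag{8}$$

*It is approached by evolutions with a single update, made after mile $n$.*

The proof is in Appendix C. Suppose the final version then drives $n_B\ge0$ further failure-free miles unchanged, and let $f$ be any bounded Borel objective. By Bayes' theorem, the posterior expectation of $f(X_{n+1})$ is at most $\lambda$ for every admissible evolution exactly when (8) is nonpositive for

$$F(x)=(1-x)^{n_B}(f(x)-\lambda).$$

If $n_B=0$ and $f$ is concave and nondecreasing, then $\widehat F=F$, so unchanging systems already give the worst case. In particular, taking $f(x)=x$, *the conservative posterior probability of failure on the next demand, derived in [13] for fixed software, remains valid under unlimited NWA updates.*

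**Q4: How much testing gives posterior confidence $1-\alpha$ in the latest version?**

Suppose $\epsilon<\alpha p$ and $pn_B\le1$, and put $\rho=\alpha+(1-\alpha)(1-p)^{n_B}$. Appendix C shows that the conservative confidence in $X_{n+1}\le p$ is at least $1-\alpha$ if and only if

$$\theta\left(\alpha-\frac{\rho\epsilon}p\right)\ \ge\ (1-\theta)\max_{\alpha p/\rho\le x\le p}\left(\frac{\rho x}p-\alpha\right)\left(\frac{1-x}{1-\epsilon}\right)^n. \tag{9}$$

The right-hand side decreases to zero with $n$. Further fatality-free miles by earlier versions therefore never undo the claim.

With $\theta=0.9$ and $\epsilon=p/100$, the unchanging AV of [1] needs 69 million miles. By (9), about **90 million** suffice under unlimited NWA updates, with no testing of the final version. Alternatively, 69 million miles by its predecessors and about 17 million by the final version suffice.

## 5. Claims maintained throughout operation

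**Q5: What bound on the current *pfm* can be published continuously?**

Let $N_t=Y_1+\dots+Y_t$. Consider claiming, after each mile $t$, that $X_{t+1}\le a_{N_t}/t$. The numbers $a_k\in(0,\infty]$ are fixed in advance, and $a_k=\infty$ means that no claim is made.

**Theorem 4.** *Suppose $a_{k+1}\ge a_k+1$ for all $k\ge0$. Over all NWA evolutions and stopping times $\sigma\ge1$,*

$$\sup Pr\left(\sigma<\infty,\ X_{\sigma+1}>\frac{a_{N_\sigma}}\sigma\right)=1-\prod_{k\ge0}\frac{a_k}{1+a_k}, \tag{10}$$

*where factors with $a_k=\infty$ equal 1. Under full conditioning, this is also the worst-case probability that the claim is ever false.*

The proof is in Appendix D. Such a schedule gives positive lifetime confidence exactly when $\sum_k1/a_k<\infty$. For example:

- The claim "the *pfm* is at most $19/t$", maintained until the first failure, has worst-case lifetime risk exactly 0.05.
- The schedule $a_k=(k+1)(k+2)/\alpha$ tolerates any number of failures and has lifetime risk at most $\alpha$.
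- The schedule $a_k=c(k+1)$ has worst-case lifetime risk 1, however large the safety factor $c$.

## 6. Potential fallacies in arguments from growth trends

The warning in [1] remains correct for several natural meanings of "growth trend". In these examples, $p<1/2$.

*a) The unconditional mean does not increase.* Let $X_1=\dots=X_n$ equal 1 with probability $2p$, and 0 otherwise. Let all later values be $2p$. The mean is constant, but the $n$-mile failure-free test has risk $1-2p$. The belief in (2) must continue to hold given the record.

*b) Most updates help, and the logarithm of the pfm tends to fall.* Suppose each update is an improvement with probability at least $\phi\in(0,1)$, and also lowers the expected logarithm of the *pfm*. From any $x>0$, this permits a jump to $2p$ with probability $1-\phi$, and to a sufficiently small positive value otherwise. Repeating the jump shows that $g_{\mathcal K}(x)=1$ for all $x>0$. By Theorem 2(i), every rule that accepts the failure-free record then has worst-case risk 1.

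*c) A steep observed trend is itself evidence.* Consider accepting if mile 1 has a failure and mile 2 does not. Here $\beta(x)=x(1-x)$, whose average over $[0,p]$ is below $p/2$. Yet $X_1=1$, followed by $2p$ forever, gives risk $1-2p$. Monotonicity is therefore essential. Fitted growth models can violate it, since an extra early failure may steepen the fitted trend.

The last problem has a general repair. Enlarge the rule to accept after mile $t$ whenever adding failures to the observed record could produce a record accepted by then. The enlarged rule is monotone and accepts no later than the original. Its area bound therefore covers the original rule too.

## 7. Related work

The closest classical results are those of Barlow, Proschan and Scheuer [5, 6], who showed that confidence procedures for constant reliability remain conservative under certain improvement; see also [14]. The scale $g=\mathbf 1_{x>p}$ in Theorem 1 gives $A=\beta(p)$ and recovers their principle. The maximisation behind the factor $1/(en)$ in Q1 also appears in Bishop and Bloomfield's worst-case growth bound [15], which starts from a bound on the number of faults.

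CBI originates in [13] and has been extended to changed systems and environments in [1, 8, 9, 10]. The closest recent work is [7]. It bounds posterior next-demand reliability for continually learning software, using beliefs about aggregate success probabilities, individual histories or recent windows. Our beliefs instead concern conditional changes. They are different premises, so our positive results are consistent with the negative findings of [1, 7].

Another approach validates each update on new data and divides a risk budget among updates [16]. Without assumptions on the evolution, sharp bounds are available for *cumulative past* failure probability [17], but these do not constrain an untested version.

Several of our tools are established. Bounding a gambling problem by a supermartingale, and the property of its value used in Appendix B, come from [11]. The factor 3 uses the inequality behind the Birnbaum–Esary–Marshall closure theorem [19, 20]. Theorem 4 and its extremal construction are close in spirit to the extension of Ville's inequality by Koolen, Pérez-Ortiz and Lardy [18], where the boundaries are deterministic functions of time. To our knowledge, the area bound and the resulting comparison between one update and arbitrarily many are new.

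## 8. Conclusions & future work

Operational evidence can support a claim about the latest version of a continually updated system even when regressions occur. The relevant prior knowledge is a bound on the probability of relapse from a good version to an unacceptable one. Given that knowledge, the usual operating characteristic of a monotone test determines its worst-case risk to within a logarithmic factor, and to within a factor of 3 on concave scales.

Three limitations indicate further work.

*(i)* Condition (3) is prior knowledge and is not established by the road test. It needs support from evidence about the update process. Overconfidence about rare, severe regressions would invalidate it, unless covered by the allowance $D$.

*(ii)* Theorems 1, 2 and 4 allow failures, but our exact posterior result concerns failure-free records.

*(iii)* Our extremal evolutions use failure probabilities at or near zero. A known positive lower bound, as in [1], leaves all the guarantees valid but may allow better ones.

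## Appendix A. Statement and proof of Theorem 1

**Problem**: Bound the risk of a monotone rule subject to (1) and (3).

**Solution**: The bounds are those in Theorem 1(a)–(c).

**Proof.** There are five stages. Apart from the lower bound in Stage 3, the only properties of a scale that we use are that $g$ is nonnegative, nondecreasing and at least 1 on $(p,1]$. Thus $\gamma(u)\le p$ for $u\le1$, and $\gamma(u)=0$ for $u\le0$.

*Stage 1: Conditional operating characteristics.* For a finite record $h$, let $\beta_h(x)$ be the probability of acceptance when $h$ is followed by independent Bernoulli$(x)$ outcomes. Monotonicity of the rule, with the usual coupling by uniform random variables, shows that $\beta_h$ is nonincreasing. Also,

$$\beta_{h1}\le\beta_{h0},\qquad \beta_h(x)=x\beta_{h1}(x)+(1-x)\beta_{h0}(x).$$

Consequently,

$$q\beta_{h1}(x)+(1-q)\beta_{h0}(x)\le\beta_h(x)\qquad\text{whenever }x\le q. \tag{A.1}$$

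Define $b_h(u)=\beta_h(\gamma(u-D))$ for $0\le u\le1$, and $b_h(u)=0$ for $u>1$. Put

$$V_h(m)=\int_0^m b_h(u)\,\mathrm du.$$

Since $b_h$ is nonincreasing,

$$V_h(m')\le V_h(m)+b_h(m)(m'-m)\qquad(m,m'\ge0). \tag{A.2}$$

If $h$ has already been accepted, then $\beta_h\equiv1$ and $V_h(m)=\min(m,1)$.

*Stage 2: A supermartingale.* Define

$$D_t=D-\sum_{s\le t}d_s,\qquad M_t=\mathbb E[g(X_{t+1})\mid\mathcal G_t]+D_t,\qquad W_t=V_{Y_1\dots Y_t}(M_t).$$

We show that $W$, which takes values in $[0,1]$, is a supermartingale.

Fix $t\ge1$ and condition throughout on $\mathcal G_{t-1}$. Write $h=Y_1\dots Y_{t-1}$ and

$$Y=Y_t,\qquad q=\mathbb EX_t,\qquad Z=g(X_t)+D_{t-1},\qquad m=M_{t-1}=\mathbb EZ.$$

We need three facts:

$$m\le g(q)+D, \tag{A.3}$$

$$\mathbb E[M_t\mid Y]\le\mathbb E[Z\mid Y], \tag{A.4}$$

$$\mathbb E[Y(Z-m)]=\operatorname{Cov}(X_t,g(X_t))\ge0. \tag{A.5}$$

Fact (A.3) follows from Jensen's inequality if $g$ is concave, and from $X_t=q$ under full conditioning. Fact (A.4) follows from (3) and the tower property. The equality in (A.5) follows from (1), and the covariance is nonnegative because $g$ is nondecreasing.

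Apply (A.2) to the record $hY$. Since $b_{hY}(m)\ge0$, (A.4) gives

$$\begin{aligned}\mathbb EW_t&\le\mathbb E V_{hY}(m)+\mathbb E[b_{hY}(m)(Z-m)]\\&=\mathbb E V_{hY}(m)+\bigl(b_{h1}(m)-b_{h0}(m)\bigr)\,\mathbb E[Y(Z-m)]\\&\le qV_{h1}(m)+(1-q)V_{h0}(m).\end{aligned}$$

The last step uses $b_{h1}\le b_{h0}$ and (A.5).

For $u\le\min(m,1)$, (A.3) gives $g(q)\ge u-D$, so $\gamma(u-D)\le q$. We may therefore integrate (A.1), with $x=\gamma(u-D)$, over this range. This yields

$$\mathbb EW_t\le V_h(m)=W_{t-1},$$

as required.

*Stage 3: Bounds on the risk.* As $g\ge1$ on $(p,1]$,

$$Pr(X_{t+1}>p\mid\mathcal G_t)\le\min(M_t,1).$$

On $\{\sigma=t\}$ the record has been accepted, so the right-hand side equals $W_t$. Optional stopping for nonnegative supermartingales gives

$$Pr(\sigma<\infty,X_{\sigma+1}>p)\le\mathbb E[W_\sigma\mathbf 1_{\sigma<\infty}]\le\mathbb EW_0\le\int_0^1\beta(\gamma(u-D))\,\mathrm du\le A+D.$$

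This proves (a), and hence $R\le A$.

For the lower bound, keep the *pfm* at $x$ until acceptance, and take $\sigma=\tau$. If $x>p$, make no update; the risk is $\beta(x)$. If $x\le p$, update on acceptance to some $p'>p$ with probability $g(x)/g(p')$, and to 0 otherwise. This satisfies (3) with full conditioning and $D=0$. As $p'\downarrow p$, its risk tends to $g(x)\beta(x)$. Thus $R\ge R_1$.

*Stage 4: Comparing $A$ with $R_1$.* The function $\beta$ is the increasing limit of the polynomials $Pr_x(\tau\le n)$, where $Pr_x$ denotes the Bernoulli$(x)$ law. It is therefore lower semicontinuous and, being nonincreasing, right-continuous.

Let $0<u\le1$. For $x>\gamma(u)$ we have $g(x)\ge u$, so $u\beta(x)\le R_1$. Letting $x\downarrow\gamma(u)$ gives

$$\beta(\gamma(u))\le\min(1,R_1/u). \tag{A.6}$$

Integration gives $A\le R_1(1+\ln(1/R_1))$. This already implies $A\le3R_1$ if $R_1=0$ or $R_1\ge1/e$.

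For the remaining case we use the following published result [19; 20, Chapter 4]. If $\psi(r)$ is the reliability of a monotone system of finitely many independent components, each working with probability $r$, then $\psi(r^a)\ge\psi(r)^a$ for $0<a\le1$.

Let $E_n$ be the event that the first $n$ outcomes are coordinatewise at most those of some record accepted by time $n$. This defines a monotone system, and $\{\tau\le n\}\subseteq E_n\subseteq\{\tau<\infty\}$. Hence $Pr_x(E_n)\to\beta(x)$. For $0<x\le x'<1$, apply the result with $r=1-x'$ and $a=\ln(1-x)/\ln(1-x')\le x/x'$. Passing to the limit,

$$\beta(x')\le\beta(x)^{x'/x}. \tag{A.7}$$

Now let $g$ be concave and $v=eR_1\in(0,1)$. By (A.6), $\beta(\gamma(v))\le1/e$. Since $R_1>0$, some record is accepted, so monotonicity gives $\beta(0)=1$. Hence $\gamma(v)>0$.

For $v\le u\le1$, concavity and $g(0)\ge0$ give $g(xv/u)\ge(v/u)g(x)$. It follows that $\gamma(u)\ge(u/v)\gamma(v)$, and then (A.7) gives $\beta(\gamma(u))\le e^{-u/v}$. Therefore

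$$A\le\int_0^{R_1}1\,\mathrm du+\int_{R_1}^{v}\frac{R_1}u\,\mathrm du+\int_v^\infty e^{-u/v}\,\mathrm du=3R_1.$$

This completes (b).

*Stage 5: The failure-free test.* Take $D=0$. Let $q_t=\mathbb E[X_t\mid\mathcal G_{t-1}]$ and $\overline M_t=\min(M_t,1)$. By (A.4), $M$ is a supermartingale, and hence so is $\overline M$. The risk is thus at most $\mathbb E[\overline M_n\mathbf 1_{S_n}]$, where $S_n$ is the event of no failures in the first $n$ miles.

On $\{q_t<1\}$, (A.4), (A.5) and Jensen's inequality give

$$\mathbb E[\overline M_t\mid\mathcal G_{t-1},Y_t=0]\le\overline M_{t-1}.$$

Put $L_t=\prod_{s\le t}(1-Y_s)/(1-q_s)$, with $L_0=1$ and a factor set to zero when $q_s=1$. Then both $L$ and $L\overline M$ are nonnegative supermartingales. By the arithmetic–geometric mean inequality,

$$\begin{aligned}\mathbb E[\overline M_n\mathbf 1_{S_n}]&=\mathbb E\Bigl[L_n\overline M_n\prod_{t=1}^n(1-q_t)\Bigr]\le\frac1n\sum_{t=1}^n\mathbb E\bigl[L_n\overline M_n(1-q_t)^n\bigr]\\&\le\frac1n\sum_{t=1}^n\mathbb E\bigl[L_{t-1}\overline M_{t-1}(1-q_t)^n\bigr]\le R_1.\end{aligned}$$

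The last step uses $\overline M_{t-1}\le\min(g(q_t),1)$ and $\mathbb EL_{t-1}\le1$. Together with Stage 3, this proves (c). ∎

**A rule with $R>R_1$.** Assume NWA. Let $z=1/(en)$ and $x_0=(1+e)z$, with $n$ large enough that $x_0<p$. Accept if the first $n$ miles are failure-free, or if the next $n'$ miles contain at most $zn'$ failures. Since $x(1-x)^n\le z$, the law of large numbers gives $R_1\to z/p$ as $n'\to\infty$.

Now drive the first $n$ miles at *pfm* $x_0$. If any failure occurs, then improve to just below $z$. On acceptance, make the update of Stage 3. With $s=(1-x_0)^n$, the risk approaches

$$\frac{sx_0+(1-s)z}p=\frac zp(1+es).$$

As $n\to\infty$, the factor $1+es$ tends to $1+e^{-1/e}$.

## Appendix B. Statement and proof of Theorem 2

**Problem**: Bound the risk when updates are constrained by $\mathcal K$.

**Solution**: Use $g=g_{\mathcal K}$ in (4).

**Proof.** *Stage 1: Permitted evolutions satisfy (3).* Clearly $0\le g\le1$, and $g=1$ on $(p,1]$. Since every improvement is permitted, $g$ is nondecreasing. We claim that

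$$\int g\,\mathrm d\mu\le g(x)\qquad\text{for all }\mu\in\mathcal K(x). \tag{B.1}$$

Choose increasing finite subsets of $[0,1]$, each containing 0, whose union is dense and contains the countably many discontinuities of $g$. Let $r_j(z)$ be $z$ rounded down to the $j$-th set. Then $g(r_j(z))\uparrow g(z)$ for every $z$.

Starting at $x$, apply $\mu$, improve the outcome $z$ to $r_j(z)$, and follow a strategy within $\eta$ of optimal from there. Only finitely many continuations are needed, so this is a permitted strategy of bounded length. Hence $g(x)\ge\int g(r_j(z))\,\mathrm d\mu(z)-\eta$. Letting $j\to\infty$ and $\eta\downarrow0$ proves (B.1).

Thus $g$ of the current *pfm* is a bounded supermartingale along any sequence of permitted updates. Optional stopping between successive miles gives (3), with full conditioning and $D=0$. All the upper bounds of Appendix A now apply.

*Stage 2: The lower bound.* For any rule, remain at $x$ until acceptance, then follow a nearly optimal strategy for $g(x)$ before the next mile. This gives $R\ge g(x)\beta(x)$, proving both $R\ge R_1$ and (i).

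*Stage 3: Achievability.* If $g(x+)<\alpha$, choose $x<x'<x''$ with $g(x'')<\alpha$. Accept if $n$ miles contain at most $nx'$ failures. Since $\gamma(u)\ge x''$ for $u>g(x'')$, we have $R\le A\le g(x'')+\beta(x'')$. As $n\to\infty$, $\beta(x'')\to0$ and $\beta(x)\to1$. This proves (ii). ∎

## Appendix C. Statement and proof of Theorem 3

**Problem**: Maximise $\mathbb E[F(X_{n+1})\mathbf 1_{S_n}]$ subject to (1), (2) and (7).

**Solution**: The supremum is (8).

**Proof.** *Stage 1: The upper bound.* Condition on $H$ or on its complement, ignoring either if it has probability zero. This preserves (1) and (2). Put $\mu_t=\mathbb E[X_t\mid S_{t-1}]$, where $S_0$ is the sure event.

Suppose $\mu_1<1$. Inductively, each $S_t$ has positive probability and

$$\mu_{t+1}\le\mathbb E[X_t\mid S_t]=\frac{\mu_t-\mathbb E[X_t^2\mid S_{t-1}]}{1-\mu_t}\le\mu_t.$$

Since $Pr(S_n)=\prod_{t=1}^n(1-\mu_t)$, it follows that

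$$(1-\mu_1)^n\le Pr(S_n)\le(1-\mu_{n+1})^n.$$

By the definition of $\widehat F$, the objective is at most $Pr(S_n)\widehat F(\mu_{n+1})$. There are two cases:

- If $\widehat F(\mu_{n+1})\ge0$, this is at most $(1-\mu_{n+1})^n\widehat F(\mu_{n+1})$.
- Otherwise it is at most $(1-\mu_1)^n\widehat F(\mu_{n+1})\le(1-\mu_1)^n\widehat F(\mu_1)$, because $\widehat F$ is nondecreasing.

In both cases the objective is at most $\sup_{x\le\mu_1}(1-x)^n\widehat F(x)$. This also holds if $\mu_1=1$, when the objective is zero. On $H$ we have $\mu_1\le\epsilon$. Averaging over $H$ and its complement gives (8) as an upper bound.

*Stage 2: Attainment.* On each of these two events, choose $x$ nearly attaining the relevant supremum, and set $X_1=\dots=X_n=x$. Draw $X_{n+1}$, independently of the record, from a distribution nearly attaining $\widehat F(x)$. Make no further updates. These evolutions satisfy the constraints and approach (8). ∎

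**Derivation of (9).** Take $F(x)=(1-x)^{n_B}(\mathbf 1_{x>p}-\alpha)$. For $x\le p$, Bernoulli's inequality and $pn_B\le1$ give

$$F(x)\le-\alpha+\alpha n_Bx\le-\alpha+\rho x/p.$$

For $x>p$ we have $F(x)\le\rho-\alpha$. So $\rho\min(x/p,1)-\alpha$ is a concave nondecreasing majorant of $F$, and hence of $\widehat F$. Distributions supported on 0 and a point just above $p$ approach it, so it equals $\widehat F$.

Since $\rho\epsilon<\alpha p$, the first supremum in (8) is attained at $\epsilon$. The second is attained in $[\alpha p/\rho,p]$. Requiring (8) to be nonpositive and dividing by $(1-\epsilon)^n$ gives (9).

## Appendix D. Statement and proof of Theorem 4

**Problem**: Maximise the probability in (10) subject to (1) and (2).

**Solution**: The supremum is $1-P_0$, where $P_k=\prod_{j\ge k}a_j/(1+a_j)$.

**Proof.** *Stage 1: The upper bound.* Let $m_t=\mathbb E[X_{t+1}\mid\mathcal G_t]$. By (1) and (2),

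$$\mathbb E[Y_{t+1}\mid\mathcal G_t]=m_t,\qquad \mathbb E[m_{t+1}\mid\mathcal G_t]\le m_t.$$

Define

$$U_t=P_{N_t}\left(1-\frac{t\,m_t}{a_{N_t}}\right)^+\in[0,1],$$

so that $U_0=P_0$. Suppose $N_t=k$. If $a_k=\infty$, then $U_t=U_{t+1}=1$. Otherwise, $P_{k+1}=P_k(1+a_k)/a_k$ and $a_{k+1}\ge1+a_k$ give, for either value of $Y_{t+1}$,

$$U_{t+1}\ge\frac{P_k}{a_k}\bigl(a_k+Y_{t+1}-(t+1)m_{t+1}\bigr).$$

The conditional expectation of the right-hand side is at least $P_k(1-tm_t/a_k)$. Since also $U_{t+1}\ge0$, the process $U$ is a submartingale.

By Markov's inequality,

$$Pr(tX_{t+1}>a_{N_t}\mid\mathcal G_t)\le\min(1,tm_t/a_{N_t})\le1-U_t.$$

Optional stopping for the nonnegative supermartingale $1-U$ gives the bound $1-P_0$.

*Stage 2: A family of evolutions.* The case $a_0=\infty$ is trivial. Otherwise fix $\ell$ with $a_\ell<\infty$, and let $r$ be the reciprocal of an integer exceeding $a_\ell+1$. Put $t_0=0$ and $t_j=r^{-j}$ for $j\ge1$. Cycle $j$ consists of miles $t_{j-1}+1,\dots,t_j$, driven at *pfm* $x_j=r/t_j$.

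If cycle $j$ ends with a total of $k\le\ell$ failures, the system *regresses* with probability

$$\pi_k=\frac{r(1-r)}{a_k+r}.$$

Its *pfm* then becomes $(a_k+r)/t_j\le1$ permanently, which falsifies the claim made at time $t_j$. In every other case, it begins the next cycle at $x_{j+1}=rx_j$.

The expected new *pfm* is at most $(1-r)x_j+rx_j=x_j$. Hence NWA holds with full conditioning. Let $\sigma$ be the time of regression.

*Stage 3: The limit.* For $k\le\ell$, consider the probability of never regressing, starting at the end of cycle $j$ with count $k$, just before the update. Let $u_k$ be its supremum over $j$, and put $u_{\ell+1}=1$.

The number of failures in a cycle is binomial with mean at most $r$. It equals 1 with probability at most $r$, and exceeds 1 with probability at most $r^2$. Therefore

$$u_k\le(1-\pi_k)\bigl(u_k+r(u_{k+1}-u_k)^++r^2\bigr),$$

and so

$$\frac{\pi_k}r\,u_k\le(u_{k+1}-u_k)^++r.$$

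Let $r\to0$ along a subsequence on which $u_0,\dots,u_\ell$ converge. Their limits satisfy $u_k/a_k\le(u_{k+1}-u_k)^+$, which implies $u_k\le u_{k+1}a_k/(1+a_k)$. The limit of $u_0$ is thus at most $\prod_{k\le\ell}a_k/(1+a_k)$.

The first cycle is failure-free with probability at least $1-r$. Hence the supremum in (10) is at least $1-\prod_{k\le\ell}a_k/(1+a_k)$. Letting $\ell$ exhaust the indices with $a_\ell<\infty$ proves (10).

Under full conditioning, the first time at which the claim is false is a stopping time. This gives the last assertion of the theorem. ∎
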